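# Branching Timetable Control (BTC) for Robot Swarms without Communication or Mutual Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communicationless collision avoidance has two ingredients: rules that are agreed offline, and sensors that observe the other robots. This paper studies what the rules can achieve alone. The robots, or 'agents,' share a clock and a map made of grid cells three to six robot diameters wide. Each agent starts in its own dock and privately receives one target, out of a set that is known at design time. It never observes another agent. Suppose a fully informed central planner can guarantee a deadline $\tau$ for each agent and target, whatever the targets of the others. Branching Timetable Control (BTC) then guarantees collision avoidance and the deadlines $O(\tau\log\tau)$ in the plane and $O(\tau\log^2\tau)$ in space. The constants depend on the type of robot, but not on the obstacles, the size of the map, or the number of agents. The planar bound is optimal. In both dimensions, the deadlines attainable without sensing are characterized, up to a constant factor, by packings of shallow trees. The comparison with the central planner concerns worst-case guarantees, and it is shown to fail if the agents have individual position constraints.

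## I. INTRODUCTION

Robots that share a workspace must keep clear of each other, although each of them may know only its own task. The missing information is usually supplied by a radio link or by onboard sensors. Either channel then becomes part of the safety argument. It is therefore natural to ask how much performance can be guaranteed with neither.

### A. Centralized Approaches

A central planner knows all tasks and schedules all motions. On obstacle-free grids, it can finish within a constant factor of the largest travel distance [2]. A basic scheduling tool is the theorem of Leighton, Maggs, and Rao [3]: paths of length $D$ and congestion $C$ can be traversed in time $O(C+D)$. For packets that are copied along trees, this bound fails in general graphs, while $O(C+D+\log^2 N)$ holds on $N$ vertices [4].

### B. Decentralized Approaches

Agents that exchange their trajectories can guarantee arrival in suitably designed environments [5]. In communication networks, oblivious routing selects each path without knowledge of the other demands. It loses a logarithmic factor in congestion [6], and polylogarithmic factors if the path lengths matter as well [7]. However, the remaining conflicts are resolved by queues. For a robot, joining a queue requires noticing the robot in front.

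### C. Decentralized Approaches without Communication

Reciprocal collision avoidance [8] replaces messages by measurements. Contingency Model-based Control (CMC), due to Schildbach [1], obtains recursive feasibility in this setting. Its agents agree on a braking maneuver offline, and reconstruct each other's maneuvers from the measured states. Studt and Schildbach extend this idea to nonlinear dynamics and a finite sensor range [9], [10]. These guarantees require that every relevant neighbor is detected. They do not bound the arrival times, and deadlocks are reported in [1].

Offline rules have also been studied as 'social laws.' The closest precursor of this paper is the work of Shoham and Tennenholtz [11]. It includes a law without perception, under which all robots circulate along one tour of a grid. The travel time is then proportional to the area of the grid. Onn and Tennenholtz synthesize laws for 2-connected graphs [12]. A comparison of rules without perception against the central optimum, for general maps and target sets, does not appear to be available in this literature.

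### D. New Contribution

This paper keeps the offline rules and the common clock of [1], and removes all measurements of other agents. Such a rule is called *blind*. For a common cell workspace, private docks, and target sets known in advance (Assumptions 1–4), there are three main results.

1. The deadlines attainable by blind rules are characterized by a packing condition for trees, up to a factor that depends only on the type of robot (Theorem 11).
2. Any deadlines $\tau$ that a central planner can guarantee for all combinations of targets are met by a blind rule, up to a factor $O(\log\tau)$ in the plane and $O(\log^2\tau)$ in space (Theorem 12).
3. A factor $\Omega(\log\tau)$ is unavoidable, even in an empty square (Theorem 15).

The rule, Branching Timetable Control (BTC), reserves space and time for all possible targets of an agent at once. Two difficulties arise. The central planner may use different routes for every combination of targets, whereas the reservations are fixed. Moreover, a robot does not vanish at its target as a packet does, so the branches of its timetable must merge again. Sections IV and V resolve these difficulties in turn.

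## II. NOTATION

The symbol $\log$ denotes the logarithm to base 2. The letter $c$ denotes positive absolute constants, which may change between occurrences. Intervals of a stated length are half-open. Three known results are used.

*Chernoff bound.* Let $S$ be a sum of independent random variables with values in $[0,\mu]$, and let $\mathbb E S\le\nu$. Then $\mathbb P[S\ge(1+\delta)\nu]\le\exp(-\delta^2\nu/(3\mu))$ for $0<\delta\le1$.

*Local lemma* [13]. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose each event has probability at most $p$ and shares variables with at most $D$ others. If $\mathrm e\,p\,(D+1)\le1$, then with positive probability none of them occurs.

*Padded partitions.* Consider the shortest-path metric of a connected graph with positive edge lengths and at most $N\ge2$ vertices. There is a random partition of the vertices into clusters of diameter at most $2\beta$, such that each closed ball of radius $2$ lies in a single cluster with probability at least $1/2$. Here $\beta\ge1$ is an absolute constant for planar graphs [14], [15, Thm. 3], and $\beta=c\log N$ in general [16].

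## III. BLIND SWARM CONTROL PROBLEM

The agents $m=1,\dots,M$ move in $\mathbb R^d$, where $d\in\{2,3\}$.

**Assumption 1 (Dynamics)** (a) Each agent is a double integrator with acceleration at most $\bar a$ and speed at most $\bar v$. Its input is constant over sampling intervals of length $\Delta t$. (b) Each agent occupies a ball of radius $\rho$. A collision occurs if two positions are closer than $2\rho$ at any time, including between the samples.

**Assumption 2 (Workspace)** Let $\sigma\in[2\rho,4\rho]$. The *cell* $z\in\mathbb Z^d$ is the closed cube with center $3\sigma z$ and side length $3\sigma$. The balls of all agents must stay inside the union of the cells of a finite set $V\subset\mathbb Z^d$.

The set $V$ is arbitrary. Let $G$ be the graph on $V$ in which cells with a common facet are adjacent. It is planar if $d=2$.

The $2^d$ points $3\sigma z+\sigma\{-1,1\}^d$ are the *stands* of cell $z$. The stand $3\sigma z+\sigma(1,\dots,1)$ is its *dock*. A fixed selection of $d+1$ further stands are its *bays*.

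**Assumption 3 (Missions)** (a) Agent $m$ starts at rest in the dock of its home cell $o_m\in V$. The home cells are distinct. (b) At time $0$, it receives a target $x_m$ from a non-empty set $X_m\subseteq V$. It *serves* the target when it reaches the center of that cell. (c) The homes and the sets $X_m$ are known at design time. The sets may overlap, and every *scenario* $(x_1,\dots,x_M)\in X_1\times\dots\times X_M$ may occur.

**Assumption 4 (Information)** During operation, an agent knows its own index, state, and target, and the time on a common clock. It receives no information about any other agent.

Accordingly, a *blind rule* assigns an admissible trajectory to each pair $(m,x)$ with $x\in X_m$. Any two trajectories that belong to different agents must be collision-free.

Time is measured in units of $\sigma/\bar v$. A *move* is a motion from rest to rest along a straight segment of length $\sigma$. Let $\kappa\ge1$ be the shortest duration of a move that is a multiple of $\Delta t$. This is the only property of the robots that enters the bounds. The robot parameters in [1], with $\sigma=2\rho$, give $\kappa=2.7$.

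A *deadline profile* consists of numbers $\tau_m(x)\ge2$ for all $m$ and $x\in X_m$. A blind rule *meets* the profile if the trajectory for $(m,x)$ serves $x$ by time $\tau_m(x)$. The profile is *centrally feasible* if every scenario admits a collision-free motion in which each agent $m$ serves $x_m$ by time $\tau_m(x_m)$. This motion may depend on the entire scenario.

The goal is to meet every centrally feasible profile with a blind rule, after stretching it as little as possible.

## IV. ROUTE TREES

Consider sets $Y_m\subseteq V$, possibly empty, and positive integers $L$ and $h\ge2$.

A *tree system of order $L$* consists of one tree $\mathcal T_m\subseteq G$ per agent, which is rooted at $o_m$ and contains $Y_m$. Each tree has depth at most $L$, and each cell lies in at most $L$ trees.

The sets are *$h$-routable* if the following holds whenever some of the agents choose one cell $y_m\in Y_m$ each. The chosen cells can be joined to the respective homes by paths of at most $h$ edges, with no cell on more than $h$ paths.

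Routability concerns one target per agent at a time. This section converts it into a tree system, which covers all targets together.

### A. Light Trees

The first step controls a weighted average of the loads. It mixes weights and edge counts into one metric, as is done for hop-constrained tree embeddings in [17].

**Lemma 5 (Light trees)** Let $G=(V,E)$ be connected, with at least one edge, at most $N$ vertices, and padding parameter $\beta$. Let the sets $Y_m$ be $h$-routable, and put
$$I\triangleq\lceil2\log N\rceil,\qquad L_0\triangleq18\beta hI.$$
For all edge weights $w>0$ with $w(E)=1$, there are trees $\mathcal T_m\supseteq Y_m$, rooted at $o_m$ and of depth at most $L_0$, such that $\sum_m w(\mathcal T_m)\le L_0$.

*Proof:* For $i=0,\dots,I$, let $\operatorname{dist}_i$ be the metric given by the edge lengths
$$2^iw(e)+1/h.\tag{1}$$
Let $Z_{m,i}$ be a maximal subset of $Y_m\cup\{o_m\}$ that contains $o_m$ and whose points have mutual $\operatorname{dist}_i$ greater than $2\beta$. By maximality, every point of $Y_m$ is within $2\beta$ of $Z_{m,i}$. Routability gives $\operatorname{dist}_0(y,o_m)\le2$ for all $y\in Y_m$, so $Z_{m,0}=\{o_m\}$.

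The central estimate is
$$\sum_m\big(|Z_{m,i}|-1\big)\le4h\,2^i.\tag{2}$$
The left side counts the pairs $(m,y)$ with $y\in Z_{m,i}\setminus\{o_m\}$. Given a partition, call such a pair *padded* if the ball of radius $2$ around $y$ lies in one cluster. Fix a partition with cluster diameters at most $2\beta$ in which at least half of the pairs are padded.

Consider a cluster $K$. The padded pairs with $y\in K$ belong to distinct agents, because two points of $Z_{m,i}$ cannot share a cluster. Hence these agents can choose their points simultaneously, and routability provides paths for them.

The path from $y$ to $o_m$ leaves the ball of radius $2$ around $y$, since $\operatorname{dist}_i(y,o_m)>2\beta\ge2$. Consider its initial part, up to the first vertex outside the ball. This part has length greater than $2$, of which the terms $1/h$ in (1) contribute at most $1$. So its weight exceeds $2^{-i}$. All of its edges belong to the set $E_K$ of edges with an endpoint in $K$.

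No edge lies on more than $h$ paths. Therefore $K$ contains at most $h2^iw(E_K)$ padded pairs. Since $\sum_Kw(E_K)\le2$, estimate (2) follows.

For $i=1,\dots,I$, join each point of $Z_{m,i}\setminus\{o_m\}$ to $Z_{m,i-1}$ by a shortest path for $\operatorname{dist}_{i-1}$. By (1), this path has at most $2\beta h$ edges and weight at most $4\beta2^{-i}$. By (2), the paths of level $i$ have total weight at most $16\beta h$.

Finally, join each point of $Y_m$ to $Z_{m,I}$ by a shortest path for $\operatorname{dist}_I$. As $M\le N$, there are at most $N^2$ such paths. Each has at most $2\beta h$ edges and weight at most $2\beta/N^2$.

The paths of agent $m$ connect every point of $Y_m$ to $o_m$ within $2\beta h(I+1)\le L_0$ edges. Let $\mathcal T_m$ consist of the root paths to $Y_m$ in a breadth-first tree of their union. The total weight is at most $16\beta hI+2\beta\le L_0$. ∎

### B. Packing the Trees

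The average load is turned into a maximum load by the standard method of multiplicative weights, compare [6].

**Proposition 6 (Route trees)** If the sets $Y_m$ are $h$-routable, then they have a tree system of order at most $c\,h(\log h)^{d-1}$.

*Proof:* Partition $\mathbb Z^d$ into cubes of side $h$, and group the agents by the cube that contains their home. All paths in the definition of routability for one group stay inside the concentric cube of side $3h$. Each cell lies in $3^d$ of these larger cubes. At the cost of this factor, it suffices to treat one group and one connected component of $G$ restricted to its larger cube. A component without edges is trivial. Otherwise Lemma 5 applies with $N=(3h)^d$, and
$$L_0\le c\,h(\log h)^{d-1}.$$

Let $M$ now count the agents in this component. Start with $u_1(e)=1$ for all edges. In iteration $t$, apply Lemma 5 to the weights $u_t/u_t(E)$. Let $n_t(e)\le M$ be the number of resulting trees that contain $e$, and set
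$$u_{t+1}(e)\triangleq u_t(e)\big(1+n_t(e)/M\big).$$
Then $u_{t+1}(E)\le(1+L_0/M)\,u_t(E)$. Recall that $2^x\le1+x$ for $0\le x\le1$, and $1+x\le4^x$ for $x\ge0$. After $R\triangleq MI$ iterations, every edge thus satisfies
$$2^{\sum_tn_t(e)/M}\le u_{R+1}(E)\le N^2\,4^{RL_0/M}.$$
Hence $\frac1R\sum_tn_t(e)\le1+2L_0\le3L_0$.

Let each agent pick one of its $R$ trees, uniformly and independently. By the Chernoff bound, a given edge lies in $6L_0$ or more of the picked trees with probability at most $\exp(-L_0)<N^{-2}$. So there is a choice for which this happens on no edge. A tree that contains a cell either contains an incident edge or consists of its root alone. Each cell therefore lies in at most $12dL_0+1$ trees. ∎

## V. BRANCHING TIMETABLE CONTROL (BTC)

This section turns a tree system of order $L$ into blind trajectories of duration at most $c\kappa L$.

### A. Round Trips

An agent cannot simply turn back at its target. Targets at different depths would lead to different return times, and a cell near the root could need of the order of $L$ reservations for a single agent. Nor can the agent wait at its target, which may be shared. Instead, the waiting time is spread over a large piece of the tree.

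**Lemma 7 (Round trips)** Let $\mathcal T\subseteq G$ be a tree with root $o$ and depth at most $L$. There is a family of closed walks $o=z_0,z_1,\dots,z_\Lambda=o$ in $\mathcal T$, with $\Lambda\le8L$, such that:

(a) every vertex lies on one of the walks;

(b) for every vertex $z$, there are at most $32$ indices $k$ for which some walk has $z_k=z$.

*Proof:* If $\mathcal T$ has fewer than $L$ edges, a single depth-first tour suffices.

Otherwise, partition the edges into subtrees, called *pieces*, with between $L$ and $3L$ edges each. This is done as follows. While at least $3L$ edges remain, take a deepest vertex with at least $L$ remaining edges below it. Each of its branches has at most $L$ edges. Collect branches until they total at least $L$ edges, and hence fewer than $2L$, and remove them as a piece. The final remainder is the last piece.

Each piece receives one walk of length $8L$. Let its highest vertex have depth $D\le L$. The walk descends to this vertex, spends $8L-2D$ steps inside the piece, and ascends to the root. Inside the piece, it makes as many complete depth-first tours as fit, which are at most four. The number of steps left over is even, say $2j$, where $j$ is smaller than the number of edges of the piece. They are used for a depth-first tour of a subtree with $j$ edges that contains the highest vertex.

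Property (a) holds because at least one complete tour fits into $8L-2D\ge6L$ steps.

For (b), all descents pass $z$ at the index $\operatorname{depth}(z)$, and all ascents at $8L-\operatorname{depth}(z)$. Each of the at most $2d$ edges at $z$ belongs to one piece, whose tours enter $z$ through it at most five times. The total is at most $2+10d\le32$. ∎

### B. Delay Fields

The walks of different agents are separated by delays. The successive refinement with the local lemma follows the idea of [3]. Here, however, the delay of an agent is a slowly varying function of the *location*. Walks that split and merge thus remain consistent, and all dependencies are confined to Euclidean neighborhoods.

**Lemma 8 (Delay fields)** Suppose each agent $m$ has, at each cell $z$, a set $F_m(z)$ of at most $32$ real numbers, called *marks*. Suppose each cell has at most $L\ge1$ marks in total. Then there are functions $g_m:V\to[0,cL]$ such that:

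(a) $|g_m(z)-g_m(z')|\le1$ for adjacent cells $z,z'$;

(b) at each cell $z$, every interval of length $4$ meets the shifted set $F_m(z)+g_m(z)$ for at most $d+1$ agents.

*Proof:* The marks are shifted in several rounds. A round has parameters $b>0$ and $\ell\in\mathbb N$. For each agent and each point of $\ell\mathbb Z^d$, draw an independent uniform variable from $[0,8b]$. Let $\xi_m$ be the multilinear interpolation of the variables of agent $m$, and add $\xi_m(z)$ to its marks at $z$. The following facts hold.

- (i) $0\le\xi_m\le8b$, and the values on adjacent cells differ by at most $8b/\ell$.
- (ii) Each value $\xi_m(z)$ depends on at most $8$ variables. Each variable affects at most $(2\ell)^d$ cells.
- (iii) For fixed $z$, the values $\xi_m(z)$ are independent and identically distributed. Their law is a mixture of uniform laws on intervals of length at least $b$.

For (iii), note that one interpolation weight is at least $1/8$, and condition on the other variables.

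Let $A$ be a large integer, to be fixed as an absolute constant. Until the last paragraph of the proof, $c$ does not depend on $A$. Put
$$\varepsilon\triangleq A^{-4/5},\qquad A_j\triangleq A^{2^j},$$
and let $J\ge0$ be minimal with $A_J^3\ge L$. Define $\lambda_{J+1}\triangleq\varepsilon$ and
$$\lambda_j\triangleq\lambda_{j+1}\big(1+A_j^{-1}\big)^2\big(1+A_j^{-1/20}\big).$$
For large $A$, all $\lambda_j$ lie in $[\varepsilon,2\varepsilon]$, and $\sum_jA_j^{-1}\le1/2$.

*Refinement rounds.* For $j=J,J-1,\dots,0$, round $j$ establishes the following property.

$(\mathrm P_j)$ At each cell, every interval of length $A_j$ contains at most $\lambda_jA_j$ marks.

Its parameters are $b_J=L/\varepsilon$, or $b_j=A_j^3$ for $j<J$, and $\ell_j=\lceil8b_jA_j\rceil$. In both cases $b_j\le A_j^4$ and $\ell_j\le9A_j^5$.

Before round $j$, any interval of length $b'\ge b_j$ contains at most
$$\lambda_{j+1}\big(1+A_j^{-1}\big)\,b'\tag{3}$$
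marks of a given cell. For $j=J$, this follows from $L\le\varepsilon b'$. For $j<J$, it follows from $(\mathrm P_{j+1})$ and $A_{j+1}\le b'/A_j$.

By (3), a uniform shift over an interval of length $b'\ge b_j$ produces an expected density of marks of at most $\lambda_{j+1}(1+A_j^{-1})$ everywhere. By (iii) and linearity of expectation, the same bound holds for the actual shifts. So the expected number of marks in an interval of length $A_j+1$ is at most
$$\nu\triangleq\lambda_{j+1}\big(1+A_j^{-1}\big)^2A_j,\qquad\text{where }\nu\ge\varepsilon A_j\ge A_j^{1/5}.$$

For $z\in V$ and $k\in\mathbb Z$, consider the event that $[k,k+A_j+1)$ receives more than $(1+A_j^{-1/20})\nu=\lambda_jA_j$ marks at $z$. Only finitely many of these events are possible. The agents contribute independently, each at most $32$ marks. Hence the probability of the event is at most $\exp(-A_j^{1/10}/96)$.

Only marks in $[k-8b_j,k+A_j+1)$ can reach the interval. By (3) and (ii), the event thus involves at most $cA_j^4$ variables. Conversely, each mark can reach at most $cA_j^4$ intervals. So each variable is involved in at most $(2\ell_j)^d\cdot32\cdot cA_j^4\le cA_j^{19}$ events. Each event therefore shares variables with at most $cA_j^{23}$ others.

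For large $A$, the local lemma applies for every $j$. Fix an outcome that avoids all the events. It satisfies $(\mathrm P_j)$, because every interval of length $A_j$ lies in one of the tested intervals.

*Final round.* By $(\mathrm P_0)$, an interval of length $A$ now contains at most $2A^{1/5}$ marks of a cell. Take $b=A$ and $\ell=16A$.

Consider any $d+2$ marks of distinct agents at one cell, with mutual distances at most $8A+4$. Associate with them the event that they end up in a common interval of length $4$. Marks that are farther apart cannot do so. By (iii), each shift has a density of at most $1/A$. Conditioning on one of the shifts shows that the event has probability at most $(8/A)^{d+1}$.

The event involves at most $8(d+2)$ variables. Each variable is involved in at most $(32A)^d\cdot32\cdot(cA^{1/5})^{d+1}$ events. The product in the local lemma is thus at most
$$c\,A^{-(d+1)}A^{d}A^{(d+1)/5}=c\,A^{(d-4)/5}\le c\,A^{-1/5}.$$
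For large $A$, all these events can be avoided.

Fix such an $A$, and let $g_m$ be the sum of the shifts of all rounds. The final round gives (b). By (i), adjacent values differ by at most $\sum_jA_j^{-1}+1/2\le1$. The minimality of $J$ gives $\sum_{j<J}A_j^3\le2L$. Hence $g_m\le8(L/\varepsilon+2L+A)\le cL$. ∎

### C. Execution by the Robots

**Proposition 9 (Collision avoidance)** Let a tree system of order $L$ be given. For each agent $m$ and each cell $y\in\mathcal T_m$, there is an admissible trajectory that serves $y$, stays in the cells of $\mathcal T_m$, and is back at rest in the dock by time $c\kappa L$. Any two of these trajectories that belong to different agents are collision-free. They also avoid all other agents that remain in their docks.

*Proof:* Apply Lemma 7 to each tree. Let $F_m(z)$ be the set of numbers $2k$ for which some walk of agent $m$ has $z_k=z$. Apply Lemma 8, with $32L$ in place of $L$.

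Time is divided into *steps* $s=0,1,2,\dots$, whose duration is specified below. Each shifted mark $f\in F_m(z)+g_m(z)$ reserves the steps $\lfloor f\rfloor,\dots,\lfloor f\rfloor+3$ at $z$ for agent $m$. Step $s$ is reserved by the marks in $[s-3,s+1)$, hence by at most $d+1$ agents.

Merge the reservations of each agent at $z$ into maximal runs of consecutive steps. Go through all runs at $z$ in the order of their first steps, and give each a bay that is free in that step. The $d+1$ bays suffice, and overlapping runs receive different bays.

To serve $y$, agent $m$ selects a walk through $y$ and puts
$$s_k\triangleq\lfloor2k+g_m(z_k)\rfloor.\tag{4}$$
In step $s_k$, it *transfers* to its bay in $z_k$. In step $s_\Lambda+1$, it transfers to its dock. Otherwise it rests. Lemma 8(a) gives $1\le s_{k+1}-s_k\le3$. So the agent uses a bay only during its own reservations, including the steps of arrival and departure. Consequently, *no stand is used by two agents in the same step, whichever walks they select.*

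A transfer consists of moves along edges of the lattice $\sigma\mathbb Z^d$. There are $d$ moves from the old stand to the center of its cell, with the coordinates treated in a fixed order. If the cell changes, three moves lead to the new center. Then $d$ moves lead to the new stand. In particular, the center of $y$ is visited. Every intermediate lattice point has a coordinate in $3\sigma\mathbb Z$, so it is not a stand. Since $\rho\le\sigma/2$, the ball of the agent stays inside the cells involved.

The *type* of a transfer consists of the positions of the two stands within their cells, and the difference of the two cells. There are at most $4^d(2d+1)$ types. Each step is divided into one slot of duration $(2d+3)\kappa$ per type. A transfer is executed from the start of its slot, at one move per time $\kappa$.

It remains to check the distance of two agents.

- If both rest, they occupy different points of $\sigma\mathbb Z^d$.
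- If exactly one is in transfer, the other occupies a lattice point that is not an endpoint of the edge being traversed.
- If both are in transfer, they have the same type and start from different stands. Their current edges are thus translates by a non-zero vector of $3\sigma\mathbb Z^d$.

In all cases the distance is at least $\sigma\ge2\rho$. By (4), there are at most $cL$ steps, each of duration at most $c\kappa$. ∎

### D. BTC Algorithm

For a deadline profile and $T\ge2$, define
$$Y_m(T)\triangleq\{x\in X_m:\tau_m(x)\le T\}.$$

> **Offline**, for $i=1,2,\dots$, until $2^i$ reaches the largest deadline:
>
> 1. Construct a tree system for the sets $Y_m(2^i)$, e.g., by Proposition 6.
> 2. Construct its walks, delays, and bays, as in Proposition 9.
> 3. Append the resulting timetable as *phase* $i$.
>
> **Online**, for agent $m$ with target $x$:
>
> 1. Remain in the dock until phase $\lceil\log\tau_m(x)\rceil$.
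> 2. In this phase, follow a walk through $x$ with the timing (4).
> 3. Remain in the dock afterwards.

No central plan has to be computed. Such plans enter only the analysis, through estimate (2).

## VI. SYSTEM-THEORETICAL ANALYSIS

This section relates the graph conditions to arbitrary continuous motions. The *trace* of an agent up to time $T$ is the set of cells that contain its position at some time in $[0,T]$.

**Lemma 10 (Traces)** Let $T\ge2$ and $h\triangleq\lceil24^dT\rceil$.

(a) In any admissible collision-free motion, each trace is connected in $G$ and has at most $h$ cells. Each cell lies in at most $h$ traces.

(b) For a blind rule, let $H_m$ be the union of the traces of agent $m$ over all of its targets. Each cell lies in at most $h$ of the sets $H_m$.

*Proof:* (a) The ball of an agent lies in the workspace. Hence all cells that contain its position belong to $V$, and they form a connected set in $G$. If a trace had several components, the times spent in them would split $[0,T]$ into disjoint non-empty closed sets. This is impossible.

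The interval $[0,T]$ contains at most $2T$ integer times. Within one time unit after each of them, an agent travels at most $\sigma$, and therefore meets at most $2^d$ cells. This bounds the size of the trace.

Now fix a cell and an integer time. Consider the agents that meet the cell within the next time unit. At the integer time, their balls lie in a fixed cube of side $5\sigma+2\rho\le24\rho$. The balls do not overlap, and each has volume greater than $3\rho^d$. So there are at most $24^d/3$ of them. Summing over the integer times proves the claim.

(b) Fix a cell $z$. Let every agent with $z\in H_m$ receive a target whose trace contains $z$, and give the other agents arbitrary targets. This is a scenario, so (a) applies. ∎

**Theorem 11 (Characterization of blind rules)** Let Assumptions 1–4 hold, and let $\tau$ be a deadline profile.

(a) If a blind rule meets $\tau$, then for every $T\ge2$ the sets $Y_m(T)$ have a tree system of order at most $cT$.

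(b) Suppose that for every $T\ge2$ the sets $Y_m(T)$ have a tree system of order at most $\alpha(T)\,T$, where $\alpha$ is non-decreasing. Then BTC, with these trees, is a blind rule under which agent $m$ serves $x$ and returns to its dock by time
$$c\,\kappa\,\alpha\big(2\tau_m(x)\big)\,\tau_m(x).$$

For constant $\alpha$, the two parts are converses of each other, up to a constant multiple of $\kappa$.

*Proof:* (a) The set $H_m$ of Lemma 10 contains $Y_m(T)$. It is a union of connected sets of at most $h$ cells, each of which contains $o_m$. A breadth-first tree of $H_m$ thus has depth at most $h$. By Lemma 10(b), these trees form a system of order $h$.

(b) All agents are in their docks between the phases. So Proposition 9 excludes collisions in every scenario. Phase $i$ lasts at most $c\kappa\alpha(2^i)2^i$. Since $\alpha$ is non-decreasing, the first $i$ phases together last at most twice this bound. For $i=\lceil\log\tau_m(x)\rceil$, one has $x\in Y_m(2^i)$ and $2^i<2\tau_m(x)$. ∎

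**Theorem 12 (Deadline guarantee)** Let Assumptions 1–4 hold, and let the profile $\tau$ be centrally feasible. Then BTC is collision-free in every scenario. Each agent $m$ serves its target $x$, and returns to its dock, by time
$$c\,\kappa\,\tau_m(x)\,\big(\log\tau_m(x)\big)^{d-1},\tag{5}$$
where $c$ is an absolute constant.

*Proof:* Fix $T\ge2$ and $h=\lceil24^dT\rceil$. Let some of the agents choose targets $y_m\in Y_m(T)$, and complete this choice to a scenario. In the central motion for this scenario, the trace of each choosing agent up to time $T$ contains $o_m$ and $y_m$. By Lemma 10(a), it contains a path between them with at most $h$ edges, and no cell lies on more than $h$ of these paths.

Hence the sets $Y_m(T)$ are $h$-routable. By Proposition 6, Theorem 11(b) applies with $\alpha(T)=c(\log T)^{d-1}$. ∎

**Remark 13 (Repeated missions)** For a uniform deadline, a single phase suffices, and it can be repeated periodically. In each period, every agent may choose a new target, stay in its dock, or be absent. No deadlock can occur, since no agent ever waits for an action of another.

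**Remark 14 (Other robots and workspaces)** (a) The proof does not use the acceleration bound for the central planner. (b) The blind agents may be heterogeneous and nonlinear, provided that each fits into the ball and can perform every move in time $\kappa$. (c) Safety is preserved if disturbances, localization errors, and clock errors together displace each agent by at most $\sigma/2-\rho$. (d) A bounded workspace of arbitrary shape may be replaced by the union of the cells it contains. Theorem 12 then applies to central plans that keep the balls a distance $3\sigma\sqrt d$ from the static obstacles.

## VII. EXAMPLES

Two planar examples show that the logarithm in (5) is necessary, and that the common workspace cannot be dropped from the assumptions.

### A. Nested Target Lattices (NTL)

Let $n=2^K$ with $K\ge1$, and let $V=\{0,\dots,n-1\}^2$. The agents are divided into classes $k=0,\dots,K-1$. For each of the $4^k$ cosets of $2^k\mathbb Z^2$, class $k$ has $n/2^k$ agents, whose target set is the intersection of this coset with $V$. Class $k$ thus has $n2^k$ agents. There are fewer than $n^2$ agents in total, and they are given arbitrary distinct homes.

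The idea of adding up equal loads from all scales is known from lower bounds for online routing on meshes [18].

**Theorem 15 (The logarithm is necessary)** In the NTL example, the uniform deadline $c\kappa n$ is centrally feasible. Every uniform deadline $T$ that is met by a blind rule satisfies $T\ge n\log n/1154$.

*Proof:* *Blind rules.* Consider the set $H_m$ of Lemma 10 for an agent of class $k$. It is connected and contains $n^2/4^k\ge4$ targets, whose mutual distances in the maximum norm are at least $2^k$. The open neighborhoods of radius $2^{k-1}$ around the targets are disjoint. By connectedness, each contains at least $2^{k-1}$ cells of $H_m$. Therefore
$$\sum_m|H_m|\ge\sum_{k=0}^{K-1}n2^k\cdot\frac{n^2}{4^k}\cdot2^{k-1}=\frac{Kn^3}{2}.$$
Some cell lies in at least $Kn/2$ of the sets. Lemma 10(b) gives $Kn/2\le\lceil576T\rceil\le577T$.

*Central planner.* Fix a scenario. The number of agents whose target lies in a given square of $r\times r$ cells is at most
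$$\sum_{2^k\le r}n2^k+\sum_{2^k>r}r^2\frac{n}{2^k}\le4nr.\tag{6}$$

First, connect each agent's target to the top row or the right column of $V$, using only steps up and to the right. The claim is that this is possible with at most $4n$ paths through each cell. For $C\subseteq V$, call a cell *blocked* if every such path from it meets $C$. By the integral max-flow min-cut theorem, it suffices to show that at most $4n|C|$ agents have a blocked target.

A blocked cell outside $C$ is in neither the top row nor the right column, and its upper and right neighbors are blocked. Let $B$ be a connected component of the blocked cells. Then the rightmost cell of $B$ in each row belongs to $C$, and so does the topmost cell of $B$ in each column. Hence $B$ fits into a square of side $|B\cap C|$. Applying (6) and summing over the components proves the claim.

Next, extend each path to the home of its agent. From the top row, follow the column to the row of the home, and then follow that row. From the right column, proceed with rows and columns exchanged. At most $4n$ paths end in any cell, and each row or column contains at most $n$ homes. So each cell lies on at most $4n+2(4n+n)=14n$ of the extended paths, and each has at most $4n$ edges.

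After the removal of cycles, these paths form a tree system of order $14n$ for the chosen targets. Proposition 9 provides a motion of duration at most $c\kappa n$. ∎

A single layer of cells gives the same result for $d=3$, with different constants.

**Remark 16 (Value of sensing)** Suppose the agents measure each other's states exactly, as in [1]. Each agent can then display the $2\log n$ bits of its target by moves inside its home cell, in the spirit of [19]. Afterwards, all agents can compute the same central plan and finish by time $c\kappa n$. The loss in the NTL example is thus caused by the absence of sensing.

### B. Individual Position Constraints (IPC)

The model of [1] allows a separate position constraint for each agent. For blind rules, this makes the loss polynomial. The following example adapts an idea from directed oblivious routing [20].

Let $n=q^2$ for a positive integer $q$, and let $V=\{-4n,\dots,4n\}^2$. There are $q$ agents of each type $s=0,\dots,n-1$. Their homes fill the block $\{-n,\dots,-1\}\times\{-q,\dots,-1\}$. The targets of type $s$ are the cells $(2i,2i+2s)$ for $i=1,\dots,n$.

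An agent may use all cells of $V$ with a non-positive coordinate. In addition, for each of its own targets $(x,y)$, it may use the *hook*
$$\big(\{x\}\times\{1,\dots,y\}\big)\cup\big(\{1,\dots,x\}\times\{y\}\big).$$

**Proposition 17 (Polynomial loss)** In the IPC example, the uniform deadline $c\kappa n$ is centrally feasible. Every uniform deadline met by a blind rule is at least $n^{3/2}/c$.

*Proof:* The hooks of type $s$ are the level sets $\max\{z_1,z_2-2s\}=2i$ in the positive quadrant. So no two of them are adjacent. Lemma 10 holds with each trace connected inside the agent's own region. To serve $(x,y)$, an agent must thus pass one of the entrances $(x,1)$ and $(1,y)$. Each set $H_m$ therefore contains at least $n$ entrances, out of fewer than $3n$ in total. Some entrance lies in at least $nq/3$ of the sets, and Lemma 10(b) gives the lower bound.

For the central planner, fix a scenario. Call a column *crowded* if it contains the targets of more than $n$ agents. There are fewer than $q$ crowded columns. An agent whose target column is not crowded follows its home row and then its target column. Every other agent follows its home column and then its target row.

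A home row carries at most $n$ of these paths, a home column at most $q$, and a target column at most $n$. Each cell is a target of at most one type, so a target row carries at most $q^2=n$ paths. The paths respect the individual constraints and have at most $8n$ edges. Proposition 9, which keeps each agent inside the cells of its path, completes the proof. ∎

### C. Discussion

Theorem 12 compares guarantees. In a favorable scenario, a central planner may finish far ahead of its deadlines, whereas a blind agent cannot notice that a bottleneck is empty. The constants in the construction are large, and the stop-and-go motion has been chosen for the sake of the proof. The results describe scaling and make no claim about practical speed.

BTC also relies on every agent keeping to its timetable. A robot that breaks down on the way is not detected. Some synchronization is indispensable, too. With arbitrary clock offsets, all agents that may use a cell could be there at once, so only a bounded number could share a door.

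## VIII. CONCLUSION

On a common cell map, with a common clock, private docks, and known target sets, offline rules alone provide collision avoidance and guaranteed arrival. In the plane, giving up both communication and mutual sensing stretches worst-case deadlines by at most a logarithmic factor, and this order is attained. In space, the worst-case factor lies between a logarithm and its square. That gap remains open.

It is also open whether the dependence on $\kappa$ can be removed for fast robots. A further question is whether a branching timetable can serve as the contingency plan of a sensor-based scheme such as CMC, to be used when the sensors fail.
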